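# Sharp Limits on Approximate Representation Identifiability in Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sevetlidis's fiber criterion tests whether a predictor $f=c\circ h$ determines a property of its representation $h$. One exceptional factorization makes the test fail, so it leaves open whether some property can be inferred with high probability. This paper determines how well *any* property can be inferred when $h$ is an arbitrary $d$-dimensional encoder with Gaussian noise in a final linear layer and $c$ is an independent random linear head of rank $k<d$. For a property of probability $\delta\to0$, the largest possible chance that a random predictor-equivalent encoder shares it is asymptotic to an explicit constant times $(\log(1/\delta))^{-(d-k)/2}$. This holds under arbitrarily small Gaussian perturbations of any trained encoder and head. For isotropic heads with $d\to\infty$ and $k/d\to\rho$, the best accuracy for any balanced property tends to $\frac12+\frac1\pi\arcsin\sqrt\rho$. With isotropic heads, linear accessibility of a single attribute is optimal in both limits. The results also quantify how much of a model class must be deleted to restore identifiability.

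**Keywords:** representation learning, identifiability, supervised learning, probing, Gaussian noise stability, small-set expansion

## 1 Introduction

Supervised models are often credited with internal structure on the strength of their predictions. A predictor $f=c\circ h$ behaves well, and its representation $h$ is then called invariant, compressed, or informative about an attribute. Sevetlidis (2026) examines this inference through the map

$$\Pi(h,c)=[c\circ h]_{P_X}.$$

A property of $h$ is identifiable when no fiber of $\Pi$ contains both a model with the property and a model without it. Appending coordinates that the head ignores shows that several familiar properties fail this test. That paper also notes that shrinking the model class can restore identifiability.

These conclusions leave room for a useful positive theory. The offending factorizations might be rare. A well-chosen property might be predictable with 99% accuracy, and deleting a few models might make it exactly identifiable. Excluding this requires a bound that covers all properties at once and weighs the models in each fiber.

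This paper proves such bounds for Gaussian ensembles of fixed dimension $d$ with linear heads of rank $k<d$. The central quantity is the *reproducibility* $R$ of a property: the chance that it survives when the encoder is redrawn subject to keeping the head and predictor. Identifiable properties have $R=1$, and every test based on the head and predictor satisfies

$$\text{precision}\times\text{recall}\le R.$$

There are three contributions. **First**, for isotropic heads, the largest reproducibility of a property of probability $\delta\to0$ is

$$(1+o(1))\,\frac{\Gamma(d/2)\,(d-k)!}{\Gamma(k/2)\,\Gamma\!\left(\frac{d-k}2+1\right)^2}\,\Big(\log\frac1\delta\Big)^{-(d-k)/2}.$$

The exact constant is also found whenever the row space of the head has a continuous density. **Second**, the optimum is determined for every fixed $\delta$ as $d\to\infty$, both for reproducibility and for classification accuracy. **Third**, these results give tight lower bounds on the cost of restoring identifiability. A further bound shows that invariance, nuisance removal, and compression are far less reproducible than accessibility when they are rare.

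Section 2 reviews related work. Section 3 contains the statements and proofs, and Section 4 evaluates them in two cases. Sections 5 and 6 discuss limitations and conclude.

## 2 Background and Related Work

Positive identifiability results usually require a head that reads the whole representation. Under rank or diversity assumptions, equivalent models have linearly or affinely related representations (Roeder et al., 2021; Lee and Kondor, 2026), and this conclusion is stable under small changes of the logits (Nielsen et al., 2026). Those results correspond to $k=d$. The present paper treats $k<d$, the usual situation when there are fewer classes than features.

Negative results exhibit or classify equivalent models. Braun et al. (2025) parametrize the solutions of two-layer linear networks, and Theiss et al. (2026) describe how symmetries of nonlinear networks change representational geometry. Thapa and Hernández (2026) derive a worst-case error floor for relational queries from two indistinguishable instances. The question here is different: over all measurable properties and all estimators, what is the best average performance?

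The answer draws on Gaussian analysis. Borell (1985) showed that half-spaces are the sets most stable under noise applied equally in all directions. The noise in a fiber instead preserves one subspace and erases its complement. Lemma 3.2 compares the two. Its proof uses the link between Kronecker powers and matrix products familiar from the joint spectral radius (Protasov, 1997; Blondel and Nesterov, 2005). The $k/d$ variance bound included in Theorem 3.3 is a classical type of estimate (Dembo et al., 2001) and is not claimed as new.

The rare-property theorem is a small-set expansion theorem for a real, Gaussian analogue of the Grassmann graph. Over a finite field, the subspaces containing a fixed vector form a tiny set that retains a constant fraction of its edges (see Khot et al., 2023). In the real setting the retained fraction tends to zero, at the rate found here. Klartag and Regev (2011) earlier combined hypercontractivity with the spectrum of a Radon transform to study sampling by random subspaces. The sharp rate and constant appear to be new.

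The closest predecessor of the wide-representation theorem is Mossel's (2010) "Majority Is Most Predictable", which gives the arcsine bound for *low-influence* functions observed on a random set of coordinates. The proof below follows that approach and the invariance principle of Mossel et al. (2010). The added ingredients are Lemma 3.2 and a random choice of basis, which together remove the influence hypothesis.

## 3 Theory

This section places a measure on the admissible class and turns fiber constancy into a numerical quantity. That quantity is then bounded for all properties, and the optimum is computed in two limits.

### 3.1 Gaussian ensembles of factorized predictors

Fix $1\le k<d$ and put $m=d-k$. Let $h_0:\mathcal X\to\mathbb R^d$ be any square-integrable encoder. Let $\varphi:\mathcal X\to\mathbb R^n$ have linearly independent coordinates in $L^2(P_X)$. The admissible class $\mathcal M$ consists of the pairs

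$$h_W=h_0+W\varphi,\qquad c_A(u)=Au,\qquad W\in\mathbb R^{d\times n},\quad A\in\mathbb R^{k\times d}\text{ of rank }k.$$

For example, $\varphi$ can be a deep backbone and $W$ a perturbation of a linear layer on top of it. The noise scale is absorbed into $\varphi$. No bound below depends on $h_0$, $\varphi$, or $n$.

**Definition 1 (Ensemble).** An ensemble $\mu$ on $\mathcal M$ draws $W$ from the standard Gaussian measure $\gamma$ and draws $A$ independently. Let $P$ be the orthogonal projection onto the row space of $A$. The head is *isotropic* if $P$ is uniformly distributed. The *standard ensemble* has $h_0=0$ and $A$ uniform among matrices with orthonormal rows.

A representation property is a Borel set $S\subseteq\mathbb R^{d\times n}$. Throughout,

$$\delta=\gamma(S)\in(0,1),\qquad L=\log(1/\delta).$$

Three standard facts about Gaussian space are used (Janson, 1997; O'Donnell, 2014). Let $T_s$ be the Ornstein–Uhlenbeck operator with correlation $s\in[0,1]$. Put $\Lambda_s(\delta)=\langle\mathbf 1_H,T_s\mathbf 1_H\rangle$ for a half-space $H$ of measure $\delta$.

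* **Chaos expansion.** Each $F\in L^2(\gamma)$ is an orthogonal sum $\sum_jF_j$, where $F_j$ is identified with a symmetric $j$-tensor. Conditioning on an orthogonal projection $Q$ of the Gaussian vector acts on $F_j$ as $Q^{\otimes j}$, and $T_sF_j=s^jF_j$.
* **Hypercontractivity.** One has $\Lambda_s(\delta)\le\delta^{2/(1+s)}$, and $\|D\|_3\le2^{J/2}\|D\|_2$ for polynomials $D$ of degree at most $J$.
* **Borell's theorem.** If $F,F'$ take values in $[0,1]$ and $H,H'$ are nested half-spaces of measures $\mathbb EF,\mathbb EF'$, then $\langle F',T_sF\rangle\le\langle\mathbf 1_{H'},T_s\mathbf 1_H\rangle$.

Taking $F'=\mathbf 1\{T_sF>x\}$ gives $\mathbb E(T_sF-x)_+\le\mathbb E(T_s\mathbf 1_H-x)_+$. The means agree, so for every continuous convex $\Psi$,

$$\mathbb E\Psi(T_sF)\le\mathbb E\Psi(T_s\mathbf 1_H).\tag{1}$$

### 3.2 Reproducibility within a fiber

The pairs $(h_W,c_A)$ and $(h_{W'},c_A)$ induce the same predictor exactly when $PW=PW'$. With $\widetilde W$ an independent copy of $W$, define

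$$W'=PW+(I-P)\widetilde W,\qquad (E_PF)(W)=\mathbb E_{\widetilde W}F(W'),\qquad \eta=(E_P\mathbf 1_S)(W).$$

Thus $\eta$ is the probability of the property given the head and the entire predictor.

**Definition 2 (Reproducibility).** Set

$$R(S)=\Pr(W'\in S\mid W\in S)=\frac{\mathbb E\eta^2}{\delta},\qquad R^*(\delta)=\sup_{\gamma(S)=\delta}R(S).$$

**Proposition 3.1 (Reproducibility controls testing and restoration).**

1. Every test for $S$ based on the head and predictor has precision times recall at most $R(S)$.
2. If $S$ is identifiable within a Borel subclass $\mathcal M_0\subseteq\mathcal M$, then
$$\mu(\mathcal M\setminus\mathcal M_0)\ge\mathbb E\min(\eta,1-\eta)\ge\delta\,(1-R(S)).$$

*Proof.* For a test with output $Y\in\{0,1\}$, precision times recall equals $(\mathbb EY\eta)^2/(\delta\,\mathbb EY)$. Cauchy–Schwarz gives the first claim.

Conditionally on $(A,PW)$, all models lie in one fiber. So $\mathcal M_0$ omits either all those with the property or all those without it. The conditional probability of omission is at least $\min(\eta,1-\eta)\ge\eta-\eta^2$. Take expectations. ∎

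**Example 1 (The probe property).** Let $q\in L^2(P_X)$ be an attribute, scaled so that $a=\mathbb E[q(X)\varphi(X)]$ is a unit vector. The *probe property* is $\{|Wa|\ge r\}$, with $r$ chosen to give probability $\delta$. When $h_0=0$, it says that some unit-norm linear probe $v$ achieves $\mathbb E[q(X)\langle v,h(X)\rangle]\ge r$.

In the standard ensemble, its posterior $\eta$ is a function of $|PWa|=|\mathbb E[q(X)f(X)]|$. The predictor alone therefore determines $\eta$. Keeping exactly the models with $\mathbf 1_S=\mathbf 1\{\eta>1/2\}$ makes the property identifiable and attains the first inequality in Proposition 3.1(2).

### 3.3 A bound for every representation property

Conditioning on $PW$ does not contract the directions read by the head. Any contraction must come from averaging over heads. The next lemma shows that this average is controlled, in every degree, by its effect on a single vector. Put

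$$\beta_j=\max_{|v|=1}\mathbb E|Pv|^j.$$

**Lemma 3.2 (Tensor comparison).** For every head distribution, $\|\mathbb EP^{\otimes j}\|\le\beta_j$. Consequently, for every $F\in L^2(\gamma)$,

$$\mathbb E\|E_PF\|_2^2\le\sum_{j\ge0}\beta_j\|F_j\|_2^2.\tag{2}$$

*Proof.* Let $K=\mathbb EP^{\otimes j}$, and let $M_r=P_r\cdots P_1$ be a product of independent copies of $P$. Conditioning on one factor at a time gives $\mathbb E|M_rv|^j\le\beta_j^r$ for every unit vector $v$. Since $K$ is symmetric,

$$\|K\|^r=\|K^r\|=\|\mathbb EM_r^{\otimes j}\|\le\mathbb E\|M_r\|^j\le d^{j/2}\sum_{i=1}^d\mathbb E|M_re_i|^j\le d^{j/2+1}\beta_j^r.$$

Take $r$th roots and let $r\to\infty$.

The left side of (2) equals $\sum_j\langle F_j,\mathbb E(P\otimes I_n)^{\otimes j}F_j\rangle$. After the tensor factors are reordered, the operator in the $j$th term is $K\otimes I$. ∎

For uniform $P$ and unit $v$, the variable $|Pv|^2$ has the $\mathrm{Beta}(k/2,m/2)$ distribution. Let $B$ denote a variable with this law.

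**Theorem 3.3 (Universal bound).** For an isotropic head and every property $S$,

$$R(S)\le\min\Big\{\frac{\mathbb E\Lambda_{\sqrt B}(\delta)}{\delta},\ \ \delta+\frac kd(1-\delta)\Big\}.$$

*Proof.* Let $F=\mathbf 1_S$. Since $\beta_j=\mathbb EB^{j/2}$, inequality (2) reads $\delta R(S)\le\mathbb E\langle F,T_{\sqrt B}F\rangle$. Borell's theorem gives the first bound.

For $j\ge1$ one has $0\preceq P^{\otimes j}\preceq P\otimes I^{\otimes(j-1)}$, so $\|\mathbb EP^{\otimes j}\|\le k/d$. The second bound follows from $\|F_0\|^2=\delta^2$ and $\sum_{j\ge1}\|F_j\|^2=\delta(1-\delta)$. ∎

In particular, every Borel property identifiable within $\mathcal M$ has probability $0$ or $1$, even when $d=k+1$.

If $S$ is invariant under $W\mapsto OW$ for all orthogonal $O$, the law of $\eta$ does not depend on the head distribution. For such basis-free properties, the isotropic bounds hold for every fixed head.

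### 3.4 The sharp bound for rare properties

Suppose that $P$ has a continuous density $p$ with respect to the uniform law. For a unit vector $v$, let $\omega(v)$ be the uniform average of $p$ over the $k$-planes containing $v$. Put

$$\omega_*=\max_{|v|=1}\omega(v),\qquad \kappa_{d,k}=\frac{\Gamma(d/2)}{\Gamma(k/2)}\cdot\frac{m!}{\Gamma(m/2+1)^2}.$$

An isotropic head has $\omega_*=1$.

The hypothesis also covers any fixed head $A_0$ with i.i.d. Gaussian noise of any positive variance added to its entries. If $g$ is the density of the perturbed matrix, the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1) gives $p(U)\propto\int_{U^k}g(A)\det(AA^\top)^{m/2}\,dA$. This is continuous in the plane $U$ by dominated convergence.

**Theorem 3.4 (Rare properties).** Fix $d$, $k$, and $p$. As $\delta\to0$, uniformly in $n$,

$$R^*(\delta)=(1+o(1))\,\omega_*\,\kappa_{d,k}\,L^{-m/2}.$$

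For an isotropic head, the probe property attains this asymptotic value.

*Proof.* **Step 1: reduction to one dimension.** Let $P$ be uniform and condition on $|Pv|^2=b$. Its range is then distributed as

$$\operatorname{span}\big(\sqrt b\,v+\sqrt{1-b}\,z\big)\oplus V,$$

where $z$ is a uniform unit vector in $v^\perp$ and $V$ is a uniform $(k-1)$-plane in $\{v,z\}^\perp$. At $b=1$ this is a uniform $k$-plane through $v$. By uniform continuity, the conditional mean of $p$ tends to $\omega(v)$ as $b\to1$, uniformly in $v$.

Hence for each $\varepsilon>0$ there is $b_0<1$ such that, under the actual head distribution,

$$\beta_j\le(\omega_*+\varepsilon)\,\mathbb EB^{j/2}+\|p\|_\infty b_0^{j/2}\qquad\text{for all }j.$$

Inequality (2) and Borell's theorem give

$$R^*(\delta)\le(\omega_*+\varepsilon)\frac{\mathbb E\Lambda_{\sqrt B}(\delta)}\delta+\|p\|_\infty\frac{\Lambda_{\sqrt{b_0}}(\delta)}\delta.\tag{3}$$

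Hypercontractivity gives

$$\Lambda_s(\delta)/\delta\le e^{-L(1-s)/(1+s)}\le e^{-L(1-s^2)/4}.\tag{4}$$

So the last term of (3) is exponentially small in $L$, as is the contribution of $\{B<1/2\}$ to the first term.

**Step 2: the upper constant.** Let $Z,N$ be independent standard normals. Choose $t$ with $\Pr(Z>t)=\delta$, so that $t^2\sim2L$. Fix $x>0$ and put $s=\sqrt{1-x/L}$. Given $Z>t$, the variable $t(Z-t)$ converges in law to a standard exponential $\mathcal E$. Under this conditioning,

$$t\big(sZ+\sqrt{1-s^2}\,N-t\big)\ \Longrightarrow\ \mathcal E-x+\sqrt{2x}\,N.$$

Therefore

$$\frac{\Lambda_s(\delta)}\delta\longrightarrow\mathbb E\min\big(1,e^{\sqrt{2x}N-x}\big)=2\Pr\big(N>\sqrt{x/2}\big)=\Pr(2N^2>x).$$

Substitute $1-B=x/L$ in the beta integral over $\{B\ge1/2\}$. Dominated convergence, justified by (4), yields

$$L^{m/2}\,\frac{\mathbb E\Lambda_{\sqrt B}(\delta)}\delta\longrightarrow\frac{\Gamma(d/2)}{\Gamma(k/2)\Gamma(m/2)}\int_0^\infty x^{m/2-1}\Pr(2N^2>x)\,dx=\frac{\Gamma(d/2)}{\Gamma(k/2)}\cdot\frac{\mathbb E(2N^2)^{m/2}}{\Gamma(m/2+1)}.$$

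By the duplication formula, $\mathbb E(2N^2)^{m/2}=2^m\Gamma(\frac{m+1}2)/\sqrt\pi=m!/\Gamma(m/2+1)$. The limit is thus $\kappa_{d,k}$. Letting $\varepsilon\to0$ in (3) proves the upper bound.

**Step 3: a matching property.** Fix a unit vector $a\in\mathbb R^n$ and put $w=Wa$ and $w'=W'a$. Let $\sigma$ be the uniform probability on the unit sphere of $\mathbb R^d$. Let $C$ be an open cap or the whole sphere, and consider

$$S=\{|w|^2/2\ge t,\ w/|w|\in C\}.$$

Choose $t$ so that $\gamma(S)=\delta$. Then $t\sim L$ and

$$\delta\sim\sigma(C)\,t^{d/2-1}e^{-t}/\Gamma(d/2).\tag{5}$$

Define

$$\theta=\frac{Pw}{|Pw|},\qquad G_0=\frac{|Pw|^2}2,\qquad G=\frac{|w-Pw|^2}2,\qquad G'=\frac{|w'-Pw|^2}2.$$

Given $P$, these four variables are independent. The last three are gamma variables with shapes $k/2,m/2,m/2$, whatever $P$ is. So the four are also independent unconditionally. Since $\theta$ is a uniform unit vector in the range of $P$, it has density $\omega$ with respect to $\sigma$.

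Fix $T>0$ and a compact set $C'\subseteq C$, and put $M=\min(G,G')$. Consider the event

$$\theta\in C',\qquad G,G'\le T,\qquad G_0\ge t-M.$$

On it, both $|w|^2/2$ and $|w'|^2/2$ are at least $t$. Both vectors make an angle of at most $\arctan\sqrt{T/(t-T)}$ with $\theta$. For large $t$, the event therefore implies $W,W'\in S$.

Uniformly for $y\in[0,T]$, one has $\Pr(G_0\ge t-y)\sim e^y\,t^{k/2-1}e^{-t}/\Gamma(k/2)$. Divide the probability of the event by (5), let $t\to\infty$, and then let $T\uparrow\infty$ and $C'\uparrow C$. This gives

$$\liminf_{\delta\to0}L^{m/2}R(S)\ge\frac{\int_C\omega\,d\sigma}{\sigma(C)}\cdot\frac{\Gamma(d/2)}{\Gamma(k/2)}\cdot\mathbb Ee^{M}.$$

With $\ell=m/2$,

$$\mathbb Ee^M=\frac2{\Gamma(\ell)}\int_0^\infty y^{\ell-1}\Pr(G>y)\,dy=\frac{2\,\mathbb EG^\ell}{\ell\,\Gamma(\ell)}=\frac{2\,\Gamma(2\ell)}{\ell\,\Gamma(\ell)^2}=\frac{m!}{\Gamma(m/2+1)^2}.$$

Shrinking $C$ to a maximizer of $\omega$ matches the upper bound. For an isotropic head, take $C$ to be the whole sphere, which gives the probe property. ∎

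Although the upper bound passes through Borell's theorem, half-spaces are not optimal here. For an isotropic head, $\{\langle v,Wa\rangle\ge t\}$ has reproducibility $\mathbb E\Lambda_B(\delta)/\delta$. The calculation of Step 2 shows that this is smaller by the asymptotic factor $2^{-m/2}$.

Without a density, the limiting value is still explicit. Rare properties stay reproducible only if the head reads some fixed direction with positive probability.

**Proposition 3.5 (Arbitrary head distributions).** For every head distribution,

$$\lim_{\delta\to0}R^*(\delta)=\max_{|v|=1}\Pr(Pv=v).$$

*Proof.* The continuous functions $v\mapsto\mathbb E|Pv|^j$ decrease to $\Pr(Pv=v)$ on the compact unit sphere. So the maximum on the right exists, and $\beta_j$ decreases to it. For $F=\mathbf 1_S$,

$$\sum_{j<J}\|F_j\|^2\le2^J\langle F,T_{1/2}F\rangle\le2^J\delta^{4/3}.$$

Hence (2) gives $R^*(\delta)\le2^J\delta^{1/3}+\beta_J$. Let $\delta\to0$ and then $J\to\infty$. Conversely, the property $\{\langle v,Wa\rangle\ge t\}$ survives resampling whenever $Pv=v$. ∎

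### 3.5 The sharp bound for wide representations

The second limit fixes $\delta$ and lets the dimension grow. Let $\zeta_{\rho,\delta}$ be the random variable $T_{\sqrt\rho}\mathbf 1_H$, where $H$ is a half-space of measure $\delta$. It is the posterior probability that a normal variable exceeds its upper $\delta$-quantile, after a component carrying a fraction $\rho$ of its variance is revealed.

**Theorem 3.6 (Wide representations).** Let the head be isotropic, and let $d\to\infty$ with $k/d\to\rho\in[0,1)$ and $n$ varying arbitrarily. For every $\delta\in(0,1)$ and every convex Lipschitz $\Psi:[0,1]\to\mathbb R$,

$$\sup_{\gamma(S)=\delta}\mathbb E\Psi(\eta)\longrightarrow\mathbb E\Psi(\zeta_{\rho,\delta}),$$

and the probe property attains the limit. In particular, $R^*(\delta)\to\Lambda_\rho(\delta)/\delta$, and the best accuracy for any property with $\delta=1/2$ tends to $\frac12+\frac1\pi\arcsin\sqrt\rho$.

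*Proof.* Rescale and extend $\Psi$ to a convex $1$-Lipschitz function on $\mathbb R$. Fix $b\in(\rho,1)$ and $\varepsilon>0$, and let $F=\mathbf 1_S$. All $o(1)$ terms are uniform in $S$ and $n$.

**Step 1: reduction to bounded degree.** Since $B\to\rho$ in probability, $\beta_j\le b^{j/2}+o(1)$ uniformly in $j$. Choose $s<1$ with $(1-s^j)^2b^{j/2}\le\varepsilon^2$ for all $j$. Then (2) gives

$$\mathbb E\|E_P(F-T_sF)\|_2^2\le\varepsilon^2+o(1).$$

Choose $J$ with $s^J\le\varepsilon$ and put $u=\sum_{j\le J}s^jF_j$. Then $\|u\|_2\le1$, $\mathbb Eu=\delta$, and $\|u-T_sF\|_2\le\varepsilon$. Consequently,

$$\mathbb E\Psi(\eta)\le\mathbb E\Psi(E_Pu)+2\varepsilon+o(1),\qquad\mathbb E\operatorname{dist}(u,[0,1])\le\varepsilon.\tag{6}$$

**Step 2: a random basis.** Let $\theta_1,\dots,\theta_d$ be a uniform orthonormal basis. Independently, let $\xi_1,\dots,\xi_d$ be i.i.d. Bernoulli$(b)$ variables. Let $Q$ project onto the span of the $\theta_i$ with $\xi_i=1$.

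Realize $P$ as the projection onto the first $k$ selected vectors, or onto $\theta_1,\dots,\theta_k$ if fewer than $k$ are selected. Then $P$ is uniform, and $P\preceq Q$ with probability $1-o(1)$. Jensen's inequality on that event, together with $\|u\|_2\le1$ off it, gives

$$\mathbb E\Psi(E_Pu)\le\mathbb E\Psi(E_Qu)+o(1).\tag{7}$$

Given the basis, the vectors $X_i=W^\top\theta_i$ are independent standard Gaussians in $\mathbb R^n$. Expand $u$ in orthonormal Hermite polynomials and define its influences:

$$u=\sum_{\alpha=(\alpha_1,\dots,\alpha_d)}c_\alpha\prod_iH_{\alpha_i}(X_i),\qquad I_i=\sum_{\alpha:\,\alpha_i\ne0}c_\alpha^2.$$

The $d\times d$ matrix $N=\mathbb E[\nabla u\,\nabla u^\top]$ is positive semidefinite, does not depend on the basis, and has trace at most $J$. Moreover,

$$I_i\le\sum_\alpha|\alpha_i|c_\alpha^2=\theta_i^\top N\theta_i.$$

A coordinate of a uniform unit vector has fourth moment at most $3/d^2$. Diagonalizing $N$ and using the triangle inequality gives $\|\theta_i^\top N\theta_i\|_{L^2}\le\sqrt3J/d$. Thus

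$$\mathbb E\sum_iI_i^{3/2}\le(\sqrt3J)^{3/2}d^{-1/2}.\tag{8}$$

**Step 3: Gaussian replacement.** Define the multilinear polynomial

$$U(y)=\sum_\alpha c_\alpha\prod_{i:\,\alpha_i\ne0}y_{i,\alpha_i}.$$

The input $y_{i,\nu}=H_\nu(X_i)$ gives $u$, and the input $y_{i,\nu}=\xi_iH_\nu(X_i)$ gives $E_Qu$. In both cases the blocks $y_i$ are independent and centered, with covariance $I$ and $bI$ respectively. Let $Z$ be a standard Gaussian input. Replace the blocks one at a time by those of $Z$ in the first case and of $\sqrt bZ$ in the second.

At the $i$th replacement, write $U=U_0+D$, where $D$ collects the monomials involving block $i$. Let $\chi$ have bounded third derivative, and expand $\chi(U_0+D)$ to second order in $D$. Since $D$ is linear in block $i$, the replacement leaves the expectations of these terms unchanged.

Before and after the replacement, and given $\xi$, the variable $D$ is a Gaussian polynomial of degree at most $J$ with second moment at most $I_i$. By hypercontractivity, each expected remainder is at most $\frac16\|\chi'''\|_\infty2^{3J/2}I_i^{3/2}$ in absolute value.

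Sum over $i$ and average over the basis using (8). Every Lipschitz function is a uniform limit of functions with bounded third derivative. So for each fixed Lipschitz $\chi$,

$$\mathbb E\chi(u)=\mathbb E\chi(U(Z))+o(1),\qquad\mathbb E\chi(E_Qu)=\mathbb E\chi(U(\sqrt bZ))+o(1).\tag{9}$$

**Step 4: comparison with a half-space.** Let $V$ be $U$ clipped to $[0,1]$, and put $e=\mathbb E_Z|U-V|$. By (6) and (9), the average of $e$ over the basis is at most $\varepsilon+o(1)$. Also $|\mathbb E_ZV-\delta|\le e$.

Multilinearity gives $U(\sqrt bZ)=(T_{\sqrt b}U)(Z)$. The map $\delta\mapsto\mathbb E\Psi(\zeta_{b,\delta})$ is $1$-Lipschitz, because $T_{\sqrt b}$ is an $L^1$ contraction. Inequality (1) therefore yields

$$\mathbb E_Z\Psi(U(\sqrt bZ))\le\mathbb E_Z\Psi(T_{\sqrt b}V)+e\le\mathbb E\Psi(\zeta_{b,\delta})+2e.$$

Combining this with (6), (7), and (9) gives $\mathbb E\Psi(\eta)\le\mathbb E\Psi(\zeta_{b,\delta})+4\varepsilon+o(1)$. Let $d\to\infty$, then $\varepsilon\to0$, and then $b\downarrow\rho$.

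**Step 5: attainment.** For the probe property, $|Wa|^2$ is the sum of an observed $\chi^2_k$ variable and an independent hidden $\chi^2_m$ variable. After centering and division by $\sqrt{2d}$, they converge to normals of variances $\rho$ and $1-\rho$. The distribution function of the hidden part converges uniformly. Hence $\eta$ converges in law to $\zeta_{\rho,\delta}$.

The two special cases use $\Psi(x)=x^2$ and $\Psi(x)=\max(x,1-x)$. In the second, the limit is the probability that two standard normals with correlation $\sqrt\rho$ have the same sign. ∎

### 3.6 The cost of restoring identifiability

Any property becomes identifiable if all models having it are deleted, at a cost of $\delta$ in measure. The preceding theorems determine how much a better restriction can save. In the standard ensemble, let $C^*(\delta)$ be the infimum of $\mu(\mathcal M\setminus\mathcal M_0)$ over all properties of probability $\delta$ and all Borel subclasses $\mathcal M_0$ within which they are identifiable.

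**Corollary 3.7 (Cost of restoration).**

1. For all $d,k,\delta$, one has $C^*(\delta)\ge(1-k/d)\,\delta(1-\delta)$.
2. For fixed $d,k$ and $\delta\to0$, one has $C^*(\delta)=\delta\big(1-\Theta(L^{-m/2})\big)$.
3. As $d\to\infty$ with $k/d\to\rho<1$, one has $C^*(1/2)\to\frac1\pi\arccos\sqrt\rho$.

*Proof.* The lower bounds combine Proposition 3.1(2) with Theorems 3.3, 3.4, and 3.6.

By Example 1, the probe property can be made identifiable at cost $\mathbb E\min(\eta,1-\eta)$. With Theorem 3.6, this proves the third claim. The same cost is at most $\delta-\Pr(\eta=1)$. In the notation of Theorem 3.4,

$$\Pr(\eta=1)\ge\Pr(G_0\ge t)\sim\delta\,\frac{\Gamma(d/2)}{\Gamma(k/2)}\,L^{-m/2},$$

which proves the second claim. ∎

### 3.7 Consequences for common representation properties

The probe property asserts that information is present. Many other desiderata assert that a quadratic diagnostic is small. When $h_0=0$, each of the following, if finite, has the form $\operatorname{tr}(W\Sigma W^\top)$ with $\Sigma\succeq0$:

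* the invariance error $\mathbb E|h(gX)-h(X)|^2$;
* the squared norm of the cross-covariance with a nuisance variable;
* the total variance of $h(X)$, a proxy for compression.

Such properties obey a much stronger bound.

**Proposition 3.8 (Small quadratic diagnostics).** Let $S=\{\operatorname{tr}(W\Sigma W^\top)\le t\}$, with $\Sigma\succeq0$ and $0<\delta\le1/2$. For every head distribution,

$$R(S)\le\delta^{(d-k)/(d+k)}\,e^{12\sqrt L}.$$

No larger exponent of $\delta$ is valid uniformly in $n$ and $\Sigma$.

*Proof.* Put $\rho=k/d$ and $Y=\operatorname{tr}(W\Sigma W^\top)$, and define $Y'$ likewise from $W'$. If $\Sigma$ has eigenvalues $s_i$, then

$$\mathbb Ee^{-\tau Y}=e^{-d\psi(\tau)},\qquad\psi(\tau)=\tfrac12\sum_i\log(1+2\tau s_i).$$

In a basis adapted to $P$, the matrices $W$ and $W'$ share $k$ rows and are otherwise independent. Markov's inequality gives, for $\lambda>0$,

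$$\Pr(Y\le t,\,Y'\le t)\le\exp\big(2\lambda t-k\psi(2\lambda)-2m\psi(\lambda)\big).$$

The function $\psi(\lambda)/\lambda=\sum_i\int_0^1s_i(1+2\lambda s_iy)^{-1}dy$ is convex. With $\tau=(1+\rho)\lambda$, Jensen's inequality gives $k\psi(2\lambda)+2m\psi(\lambda)\ge2\lambda d\,\psi(\tau)/\tau$. Hence, for every $\tau>0$,

$$\delta R(S)\le\exp\Big(\frac2{1+\rho}\big(\tau t-d\psi(\tau)\big)\Big).\tag{10}$$

It remains to compare this exponent with $L$. Let $\bar y$ and $\varsigma^2$ be the mean and variance of $Y$ under the law tilted by $e^{-\tau Y}$. At $\tau=0$, Chebyshev's inequality and $\delta\le1/2$ give $\bar y+2\varsigma>t$. As $\tau\to\infty$, this sum tends to $0<t$. Choose $\tau$ with $\bar y+2\varsigma=t$.

Put $D=d\psi(\tau)-\tau\bar y$ and $x_i=2\tau s_i/(1+2\tau s_i)$. Then

$$D=\frac d2\sum_i\big(-\log(1-x_i)-x_i\big)\ge\frac d4\sum_ix_i^2=\frac{\tau^2\varsigma^2}2.$$

The event $|Y-\bar y|\le2\varsigma$ has tilted probability at least $3/4$. Undoing the tilt gives $\delta\ge\frac34e^{-D-2\sqrt{2D}}$, and so $\sqrt D\ge\sqrt L-\sqrt2$. It follows that

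$$d\psi(\tau)-\tau t=D-2\tau\varsigma\ge(\sqrt D-\sqrt2)^2-2\ge L-6\sqrt L.$$

For $L\ge8$, the last step uses the bound on $\sqrt D$. For $\log2\le L<8$, its right side is below $-2$. Substitution into (10) proves the inequality.

For sharpness, take $\Sigma=I_n$ and let $n\to\infty$ with $\delta$ fixed. The standardized pair $(Y,Y')$ tends to a normal pair with correlation $\rho$, so $R(S)\to\Lambda_\rho(\delta)/\delta$. The bivariate normal tail satisfies $\Lambda_\rho(\delta)=\delta^{2/(1+\rho)+o(1)}$ as $\delta\to0$. ∎

**Table 1.** Largest reproducibility in the standard ensemble as $\delta\to0$, with $d,k$ fixed and $n$ unrestricted.

| Class of properties | Reproducibility |
|---|---|
| All Borel properties | $(\kappa_{d,k}+o(1))\,(\log(1/\delta))^{-(d-k)/2}$ |
| Linear accessibility of one attribute | The same, including the constant |
| Small quadratic diagnostics | $\delta^{(d-k)/(d+k)+o(1)}$ |

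## 4 Worked Examples

The first example checks the constant in a solvable case. For $d=4$ and $k=2$, the variables $G_0,G,G'$ are standard exponentials. The probe property then has

$$\delta=(1+t)e^{-t},\qquad R=\frac{2-e^{-t}}{1+t}.$$

Thus $LR\to2=\kappa_{4,2}$, as Theorem 3.4 requires.

The second example uses $d=512$ and $k=1$, the dimensions of the binary CelebA classifier in Sevetlidis (2026). With an isotropic head, Theorem 3.3 gives $\operatorname{Var}\eta\le\delta(1-\delta)/512$. No balanced property can then be inferred with accuracy above $\frac12+\frac1{2\sqrt{512}}<52.3\%$. For a property of probability $1\%$, every test has precision times recall below $0.012$, while the test that always answers yes already achieves $0.01$.

## 5 Discussion and Limitations

The upper bounds give the observer the exact predictor, the head, and unlimited computation. They therefore also cover observers who see only softmax outputs, finite samples, or the risk. In the standard ensemble the optimal values are attained from the predictor alone. For other ensembles, sharpness refers to an observer who also sees the head.

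The results are relative to a Gaussian ensemble in which the encoder noise is independent of the head. In Theorem 3.4 its center can be any trained model, but the results do not describe the distribution produced by gradient descent. Selection rules such as exact norm minimization can restore identifiability (Braun et al., 2025; Theiss et al., 2026). This is consistent with Corollary 3.7, since such rules delete almost the entire class. A nonlinearity between $W$ and the head is also outside the setting, and it can make parameters identifiable (Grillo and Montúfar, 2026).

Theorem 3.3 holds for all parameters, whereas optimality is proved only in the two limits. Whether the probe property is exactly optimal for finite $d$ and $\delta\le1/2$ remains open. Corollary 3.7(2) gives the order of the possible saving but not its constant.

## 6 Conclusion

This paper determined how far the fiber criterion can be relaxed for Gaussian ensembles with linear heads. When the row space of the head has a continuous density, one unread dimension drives the reproducibility of every rare property to zero, at an exactly known optimal rate. For wide representations with isotropic heads, the ratio $k/d$ fixes the best possible accuracy and the least cost of restoring identifiability. In both isotropic limits, no property is more reproducible than linear accessibility of a single attribute.
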